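# Sharp Rank Bounds for Covariate Balancing under Hierarchical Interference and Dependent Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank assumptions permit covariate balancing under interference without a propensity score model. Existing guarantees, however, do not say how much data is needed when many units interact and their treatments are dependent. We answer this question for linear outcome models in which each unit responds to a hierarchical family of at most $r$ treatment interactions, of any order. We assume unconfoundedness, and that each unit's treatment probability given all other treatments lies in $[\eta,1-\eta]$ for some $0<\eta<1/2$. The dependence is otherwise arbitrary and unknown. We prove that the worst-case variance inflation is of order $r^{\gamma}$, where $\gamma=\max\{2,\log_2(1/\eta)\}$. Under an explicit sample size condition, the balancing estimator attains this order in independent clusters and in a single network. No estimator improves on it in the worst case, even if the propensity score is known. We also construct confidence intervals under independent errors. Finally, when the absolute coefficients beyond the first $J$ normalized terms sum to $O(J^{-s})$, approximate balancing has mean squared error $O(n^{-2s/(2s+\gamma)})$ in an effective sample size $n$. This rate is minimax under cluster-level noise.

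## 1 Introduction

An outcome that depends on $m$ binary treatments has $2^m$ potential values, and inverse probability weights can have variance exponential in $m$. Observational studies add a second difficulty. Neighbors imitate one another, compete for limited places, and share common shocks, so the joint law of their treatments is hard to model.

Sengupta, Imai and Papadogeorgou (2025) address both difficulties by imposing a low-rank structure on the outcomes and balancing the resulting features. They prove asymptotic normality as the number of independent clusters grows, with the cluster distribution held fixed. Their conditions are that a population Gram matrix is invertible and that certain moments are finite, including those of the inverse probability weights. These conditions allow the variance, and the number of clusters needed to achieve balance, to be exponential in the cluster size. It therefore remains to be determined how far low rank removes the exponential cost when treatment dependence is unknown.

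In this paper, we determine this cost for hierarchical structures, which contain all the sub-interactions of any interaction they contain. Additive, nearest neighbor and low-order interference are examples. Apart from unconfoundedness, our only condition on the assignment is overlap at level $\eta$ for one unit at a time, given the others. Over structures of rank $r$ and target treatment patterns, the worst-case variance inflation has the following order.

| Treatment assignment | Variance inflation |
|---|---|
| Independent fair coins (an optimal design) | $r$ |
| Independent, with overlap $\eta$ | $r^{\log_2(1/\eta)}$ |
| Arbitrarily dependent, with overlap $\eta<1/2$ | $r^{\max\{2,\,\log_2(1/\eta)\}}$ |

The last row is our main result. Its upper bound holds with constant one, and involves neither the number of units nor the order of the interactions. If $\eta\ge 1/4$, the inflation in an observational study is at most the square of that in the best experiment. If $\eta\le1/4$, dependence adds nothing to the worst-case order.

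We then use this bound to address three questions left open by Sengupta et al. First, we establish feasibility, a rate-optimal variance bound and asymptotic normality in a single network, without a mixing condition on the treatments. Second, we give an interval that remains valid after the structure is selected from the data. Finally, we allow the low-rank structure to hold only approximately, and show that the same exponent determines the minimax rate under cluster-level noise.

### Related literature

Structured interference is best understood in experiments. Cortez-Rodriguez et al. (2023) study low-order interactions under Bernoulli assignment. Loomba and Eckles (2026) find the minimum-variance weights for any Fourier subspace under independent assignment, and the first two rows of the table follow readily from their formula. Harshaw et al. (2022) and Eichhorn et al. (2024) allow general known designs and express the variance through design-dependent moment matrices. The latter also bound the bias under Bernoulli cluster designs by the sum of the omitted coefficients. Kandiros et al. (2026) and Karwa and Airoldi (2026) develop minimax theory for network experiments. These works allow unit-specific coefficients but need a known design. We assume shared coefficients and leave the design unknown.

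Methods for a single observational network typically model the dependence or require it to decay (e.g., Tchetgen Tchetgen et al., 2021; Ogburn et al., 2024). We do neither for the treatments, and rely on the outcome structure instead.

Our main inequality has two antecedents. In approximation theory, Cohen et al. (2013) relate the stability of least squares to a ratio of supremum and $L^2$ norms. Chkifa et al. (2015) bound this ratio by a power of the dimension for downward closed polynomial spaces, using the orthogonal bases available under product measures. In learning theory, Awasthi et al. (2013) and Klivans and Meka (2017) prove anti-concentration for polynomials under the overlap condition used here. The coefficient bounds of Klivans and Meka lead to polynomial estimates when the order is fixed. Our contribution is a bound that is uniform over all orders and has the exact exponent.

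The estimators themselves are not new. We use the exact balancing weights of Sengupta et al., and minimax linear weights in the tradition of Donoho (1994) and Hirshberg and Wager (2021).

## 2 Setup

In this section, we state the assumptions and define the estimands and estimators.

### 2.1 Assumptions

We observe $N$ units and condition throughout on their covariates, including any network. The treatment vector $A\in\{0,1\}^N$ has unknown law $e$. Let $g_i(a)$ be the mean potential outcome of unit $i$ under the pattern $a$.

**Assumption 2.1 (Outcome noise).** The observed outcomes are $Y_i=g_i(A)+\epsilon_i$, where $\mathbb E[\epsilon\mid A]=0$ and $\mathrm{Var}(\epsilon\mid A)\preceq\sigma^2I$.

The mean-zero condition follows from consistency and unconfoundedness.

**Assumption 2.2 (Unit-level overlap).** For some $\eta\in(0,1/2]$ and every $j$,
$$\eta\le \mathbb P(A_j=1\mid A_{-j})\le1-\eta .$$

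We say that such a law has overlap $\eta$, and write
$$\kappa=\frac{1-\eta}{\eta},\qquad \gamma=\max\{2,\log_2(1/\eta)\}.$$
The assumption is equivalent to $e(a)\le\kappa e(a')$ whenever $a$ and $a'$ differ in one coordinate. It is therefore preserved by conditioning on some coordinates, by marginalizing, and by mixing.

It covers random-effects models whose treatment probabilities stay in $[\eta,1-\eta]$. It also covers autologistic models with conditional log-odds bounded by $\log\kappa$, whether or not correlations decay.

**Definition 2.1 (Hierarchical structure).** A nonempty family $\Delta$ of sets of units is *hierarchical* if it contains every subset of each of its members. Its *rank* is $|\Delta|$. We write $a^S=\prod_{j\in S}a_j$ and $\mathcal V(\Delta)=\mathrm{span}\{a^S:S\in\Delta\}$.

**Assumption 2.3 (Hierarchical low-rank model).** We have $g_i(a)=\Lambda_i(a)^\top h$ for an unknown $h\in\mathbb R^p$ and known features $\Lambda_i$, which may depend on covariates. Every coordinate of $\Lambda_i$ belongs to $\mathcal V(\Delta_i)$, where $\Delta_i$ is hierarchical and $|\Delta_i|\le r$.

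**Example 2.1 (Common structures).** Additive interference among $d$ units has rank $d+1$. Unrestricted interference among $k$ nearest neighbors has rank $2^k$. Interactions of order at most $\beta$ among $d$ units have rank $\sum_{j\le\beta}\binom dj$. A union of hierarchical structures is hierarchical, and its rank is at most the sum of their ranks.

The rank counts interaction terms and may differ from $p$. In particular, an unrestricted function of the number treated among $d$ units has rank $2^d$ in our sense. This is unavoidable. That model contains $a_1\cdots a_d$, which is nonzero with probability $\eta^d$ under Bernoulli($\eta$) assignment.

### 2.2 Causal estimand of interest

For known counterfactual weights with $\sum_a|f_i(a)|\le1$, we consider
$$\mu_f=\frac1N\sum_{i=1}^N\sum_a f_i(a)g_i(a).$$
This includes the mean outcome under any deterministic or stochastic policy. Up to a factor of two, it includes global, direct and spillover effects. The *all-treated mean* is the case in which every $f_i$ is the point mass at $\mathbf 1$.

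### 2.3 Weighting estimators

Let $T(w)=N^{-1}\sum_iw_iY_i$. The balancing weights $\hat w$ minimize $\|w\|^2$ subject to
$$\sum_{i}w_i\Lambda_i(A)=v,\qquad v:=\sum_i\sum_af_i(a)\Lambda_i(a).\tag{2.1}$$
Whenever (2.1) is feasible,
$$\mathbb E[T(\hat w)\mid A]=\mu_f,\qquad \mathrm{Var}(T(\hat w)\mid A)\le\sigma^2\|\hat w\|^2/N^2.\tag{2.2}$$
We need to know when (2.1) is feasible and how large $\|\hat w\|$ can be.

## 3 The cost of a low-rank structure

In this section, we first bound the population cost of balancing and show that the bound is sharp. We then transfer it to finite samples.

### 3.1 A rank inequality

For a law $e$ with full support on $\{0,1\}^m$, define the *variance inflation*
$$K(e,\Delta)=\max_{0\ne g\in\mathcal V(\Delta)}\frac{\|g\|_\infty^2}{\mathbb E_e[g(A)^2]}.$$
By the Riesz representation theorem, this is the smallest second moment of a weight that is unbiased for $g(b)$ over $\mathcal V(\Delta)$, maximized over target patterns $b$.

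**Theorem 3.1 (Rank inequality).** *Let $e$ be a law on $\{0,1\}^m$ with overlap $\eta$, let $\Delta$ be hierarchical of rank $r$, and let $b\in\{0,1\}^m$. There is a function $\omega$ such that*

*(a) $\mathbb E_e[\omega(A)g(A)]=g(b)$ for every $g\in\mathcal V(\Delta)$;*

*(b) $\mathbb E_e[\omega(A)^2]\le r^\gamma$;*

*(c) $0\le\mathbb E_e[\omega(A)\,\mathbb I(A_S=b_S)]\le1$ for every $S\subseteq\{1,\dots,m\}$.*

*In particular, $K(e,\Delta)\le r^\gamma$.*

Part (c) concerns all interactions, including those outside $\Delta$. Although $\omega$ may be large and negative, it does not amplify an omitted interaction. We use this property in Section 5.

The proof adds one unit at a time. It combines weights for the terms that involve the new unit with weights for the terms that do not. Under dependence, these weights are correlated in an unknown way. We choose the combination so that, in the bound on the second moment, the cross terms from the treated and control arms cancel.

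**Theorem 3.2 (Sharpness).** *Let $\Delta$ be hierarchical of rank $r$.*

*(a) Every law with full support has $K(e,\Delta)\ge r$, with equality for the uniform law.*

*(b) For independent treatments with overlap $\eta$, Theorem 3.1 holds with $\gamma$ replaced by $\gamma_0=\log_2(1/\eta)$. If $\Delta$ contains all subsets and the treatments are Bernoulli($\eta$), then $K(e,\Delta)=r^{\gamma_0}$.*

*(c) For each $\eta<1/2$ there is $c_\eta>0$ with the following property. For every $r\ge1$, there are $m\le r$, a law $e$ on $\{0,1\}^m$ with overlap $\eta$, a hierarchical $\Delta'$ of rank at most $r$, and a nonzero $g\in\mathcal V(\Delta')$ such that*
$$g(\mathbf 1)^2\ge c_\eta r^\gamma\,\mathbb E_e[g(A)^2].$$

Two different mechanisms attain the bound. For $\eta\le1/4$, the worst case is unrestricted neighborhood interference with a rare target pattern. For $1/4<\eta<1/2$, it is additive interference under the soft quota
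$$e(a)\propto\kappa^{-\left|\sum_ja_j-m/2\right|}.\tag{3.1}$$
Under this law every unit has overlap, but the number treated has bounded variance however large $m$ is. Theorem 3.1 shows that no combination of structure and dependence is worse in order than these two.

Marginal overlap would not suffice. If exactly half of the units are treated at random, the additive function $\sum_ja_j-m/2$ vanishes on every observed pattern.

### 3.2 Finite-sample performance of the balancing estimator

Two further quantities enter the sample size condition. Neither depends on $e$ or on the outcomes.

First, let $\mathcal N_i$ be the union of the sets in $\Delta_i$. Let $\chi$ be the smallest number of groups into which the units can be divided so that the sets $\mathcal N_i$ are disjoint within each group. If $|\mathcal N_i|\le d$ and each treatment belongs to at most $D$ of these sets, greedy coloring gives $\chi\le dD$.

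Second, let the *leverage* $\ell$ be the smallest number such that
$$\|\Lambda_i^\top h\|_\infty^2\le\ell\sum_{j=1}^N\|\Lambda_j^\top h\|_\infty^2\quad\text{for all }i\text{ and }h.$$
For example, suppose $\Lambda_i(a)=x_i\otimes\psi(a_{\mathcal N_i})$, with covariates $x_i$ and a common function $\psi$ of the ordered neighbors' treatments. The Cauchy–Schwarz inequality then gives $\ell\le\max_ix_i^\top(\sum_jx_jx_j^\top)^{-1}x_i$, the usual regression leverage. Without covariates, $\ell=1/N$.

We call the study *clustered* if the units form clusters of size at most $M$, each $\mathcal N_i$ lies in the cluster of $i$, and treatments are independent across clusters. Define
$$\rho=\begin{cases}M\ell r^{\gamma}&\text{in a clustered study,}\\ 2\chi\ell r^{\gamma+1}&\text{in a general network.}\end{cases}$$

**Theorem 3.3 (Feasibility and variance).** *Suppose that Assumptions 2.1–2.3 hold. With probability at least $1-p\exp\{-1/(7\rho)\}$, equation (2.1) is feasible, $\mathbb E[T(\hat w)\mid A]=\mu_f$, and*
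$$\mathrm{Var}(T(\hat w)\mid A)\le\frac{4\sigma^2r^\gamma}{N}.$$

For $n$ clusters of equal size with $\ell=1/N$, the conclusion holds with probability $1-\delta$ once $n\ge7r^\gamma\log(p/\delta)$. The cluster size does not otherwise enter. The next result shows that no estimator has a better worst-case rate.

**Theorem 3.4 (Lower bound for all estimators).** *Let $\eta<1/2$, $\sigma>0$, $M\ge r\ge1$ and $N=nM$. There is a clustered study satisfying Assumptions 2.1–2.3, with $p\le r$, $\ell=1/N$ and independent $\mathcal N(0,\sigma^2)$ errors, in which every estimator $\hat\mu$ of the all-treated mean satisfies*
$$\sup_h\ \mathbb P_h\left(|\hat\mu-\mu_f|\ge\frac\sigma2\sqrt{c_\eta r^\gamma/N}\right)\ge\frac14 .$$
*This holds even if $e$ is known. If $\eta\le1/4$ and $r$ is a power of two, then (2.1) is feasible in this study with probability at most $nr^{-\gamma}$.*

## 4 Inference

In this section, we construct confidence intervals, first for a given structure and then for a selected one.

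### 4.1 Asymptotic normality

Let $\hat\epsilon_i$ be the residuals from the least squares regression of $Y_i$ on $\Lambda_i(A)$, and put $\hat V=N^{-2}\sum_i\hat w_i^2\hat\epsilon_i^2$.

**Theorem 4.1 (Asymptotic normality under arbitrary treatment dependence).** *Consider a sequence of studies satisfying Assumptions 2.1–2.3, with $v\neq0$ and $\rho\log(2p)\to0$. Suppose that, given $A$, the errors are independent, with variances uniformly bounded away from zero and uniformly bounded fourth moments. Then*
$$\hat V^{-1/2}\{T(\hat w)-\mu_f\}\xrightarrow{d}\mathcal N(0,1),\qquad \hat V=O_{\mathbb P}(r^\gamma/N).$$

The rank and the neighborhoods may grow with $N$. The sample Gram matrix need not converge, and it may remain random in the limit.

### 4.2 Choosing a low-rank structure

Suppose that we have $Q$ candidate feature maps, each hierarchical of rank at most $r$. They need not be nested. Stacking candidates $k$ and $l$ gives a structure of rank at most $2r$. Let $T_{kl}=T_{lk}$ be its balancing estimator.

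Choose $\hat k$ to minimize the range $\max_lT_{kl}-\min_lT_{kl}$, taken to be infinite if some $T_{kl}$ does not exist. Let $\tilde T$ be the midpoint of the selected range. This is a pairwise comparison in the spirit of Goldenshluger and Lepski (2011).

**Corollary 4.1 (Coverage after selection).** *Suppose that Assumptions 2.1 and 2.2 hold and that at least one candidate satisfies Assumption 2.3. Suppose also that, given $A$, the errors are independent and sub-Gaussian with known variance proxy $\sigma^2$. Let $\bar p$ and $\bar\rho$ be the largest values of $p$ and $\rho$ over the stacked pairs, computed with rank $2r$. Then the interval*
$$\tilde T\pm2t,\qquad t=\sigma\sqrt{8(2r)^\gamma\log(2Q/\alpha)/N},$$
*covers $\mu_f$ with probability at least $1-\alpha-Q\bar p\exp\{-1/(7\bar\rho)\}$.*

The length is governed by the largest candidate rank, and the number of candidates enters only through its logarithm.

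## 5 Approximately low-rank structures

So far, the structure has been exact. We now allow arbitrarily many terms whose coefficients decay.

**Assumption 5.1 (Approximate low-rank model).** We have $g_i=\sum_{k=1}^ph_k\phi_{ik}$, where $p$ is arbitrary and the known features $\phi_{ik}$ depend only on the treatments in a set $\mathcal N_i$. The following conditions hold.

(a) For every $J\le p$, the features $\phi_{i1},\dots,\phi_{iJ}$ lie in $\mathcal V(\Delta_{iJ})$ for a hierarchical family $\Delta_{iJ}$ of at most $J$ subsets of $\mathcal N_i$.

(b) Whenever $f_i(b)\ne0$, each $\phi_{ik}$ can be written as $\sum_{S\subseteq \mathcal N_i}c_S\,\mathbb I(a_S=b_S)$ with $\sum_S|c_S|\le1$.

(c) For a known $s>0$, the coefficients belong to
$$\mathcal H_s=\Big\{h:\sum_{k\ge J}|h_k|\le J^{-s}\text{ for all }J\ge1\Big\}.$$

Condition (b) is a normalization. For the all-treated mean, it holds for any monomial $a^S$ multiplied by a covariate bounded by one. After dividing that feature by $2^{|S|}$, it holds for every policy.

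One example is additive spillover that decays polynomially along an ordered list of neighbors. Another is unrestricted interaction in which the terms involving neighbors beyond the $k$th have total size $O(2^{-ks})$. The latter is a form of approximate neighborhood interference (Leung, 2022).

Define the worst-case imbalance
$$B(w)=\sup_{h\in\mathcal H_s}\Big|\frac1N\sum_iw_ig_i(A)-\mu_f\Big|,$$
where both $g_i$ and $\mu_f$ are evaluated at $h$. With $\sigma$ known, let $\tilde w$ minimize the convex function $B(w)^2+\sigma^2\|w\|^2/N^2$. These weights use neither $e$ nor $\eta$. Define $\chi$ from the sets $\mathcal N_i$ as before, and let $n_*=N/(\chi+\sigma^2)$.

**Theorem 5.1 (Minimax rate under approximate low rank).**

*(a) Under Assumptions 2.1, 2.2 and 5.1, if $n_*\ge1$, then*
$$\mathbb E\big[\{T(\tilde w)-\mu_f\}^2\big]\le C_s\,n_*^{-2s/(2s+\gamma)},$$
*where $C_s$ depends only on $s$. The interval $T(\tilde w)\pm\{B(\tilde w)+\sigma\|\tilde w\|/(N\sqrt\alpha)\}$ has coverage at least $1-\alpha$ and expected length at most $C_{s,\alpha}\,n_*^{-s/(2s+\gamma)}$.*

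*(b) For every $\eta<1/2$, $s>0$ and $n\ge2$, there is a study with $n$ independent clusters and one standard normal error shared within each cluster, which satisfies these assumptions with $n_*=n/2$. In this study, every estimator of the all-treated mean has*
$$\sup_{h\in\mathcal H_s}\mathbb E_h[(\hat\mu-\mu_f)^2]\ge c_{s,\eta}\,n^{-2s/(2s+\gamma)}$$
*for a constant $c_{s,\eta}>0$, even if $e$ is known.*

Thus $\gamma$ plays the role that dimension plays in nonparametric regression. For independent treatments, Theorem 3.2(b) allows $\gamma_0$ to replace $\gamma$ in the proof of part (a). Dependence therefore strictly slows the worst-case rate when $1/4<\eta<1/2$, and leaves it unchanged when $\eta\le1/4$.

## 6 Concluding Remarks

We have determined the worst-case cost of estimating policy effects under hierarchical interference when the treatment law satisfies only unit-level overlap. The cost is polynomial in the rank, with exponent $\max\{2,\log_2(1/\eta)\}$, and balancing attains it without a propensity score model.

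Several questions remain. First, we do not know whether the additional factor of $r$ in the sample size condition for general networks is necessary. That condition also excludes networks so dense that $\chi$ is comparable to $N$. Second, the lower bound in Theorem 5.1 uses cluster-level noise. With independent errors and growing $\chi$, the effective sample size may exceed $n_*$. Finally, our exponent is sharp over all structures of a given rank, and a particular structure may be less costly.

## References

Awasthi, P., Feldman, V. and Kanade, V. (2013). Learning using local membership queries. *Conference on Learning Theory*.

Chkifa, A., Cohen, A., Migliorati, G., Nobile, F. and Tempone, R. (2015). Discrete least squares polynomial approximation with random evaluations: application to parametric and stochastic elliptic PDEs. *ESAIM: M2AN* 49.

Cohen, A., Davenport, M. A. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Foundations of Computational Mathematics* 13.

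Cortez-Rodriguez, M., Eichhorn, M. and Yu, C. L. (2023). Exploiting neighborhood interference with low-order interactions under unit randomized design. *Journal of Causal Inference* 11.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.

Eichhorn, M., Khan, S., Ugander, J. and Yu, C. L. (2024). Low-order outcomes and clustered designs: combining design and analysis for causal inference under network interference. arXiv:2405.07979.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Annals of Statistics* 39.

Harshaw, C., Sävje, F. and Wang, Y. (2022). A design-based Riesz representation framework for randomized experiments. arXiv:2210.08698.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics* 49.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms* 24.

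Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

Klivans, A. R. and Meka, R. (2017). Learning graphical models using multiplicative weights. arXiv:1706.06274.

Leung, M. P. (2022). Causal inference under approximate neighborhood interference. *Econometrica* 90.

Loomba, S. and Eckles, D. (2026). Off-policy causal estimation in networks. arXiv:2609.02756.

Ogburn, E. L., Sofrygin, O., Díaz, I. and van der Laan, M. J. (2024). Causal inference for social network data. *Journal of the American Statistical Association* 119.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22.

Sengupta, S., Imai, K. and Papadogeorgou, G. (2025). Low-rank covariate balancing estimators under interference. arXiv:2512.13944.

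Tchetgen Tchetgen, E. J., Fulcher, I. R. and Shpitser, I. (2021). Auto-g-computation of causal effects on a network. *Journal of the American Statistical Association* 116.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

# Supplementary Appendix

## A Proofs

### A.1 Proof of Theorem 3.1

**Reductions.** If $\eta>1/4$, the law also has overlap $1/4$, and $\gamma$ is unchanged. We may therefore assume
$$\gamma\ge2,\qquad 1+\kappa=2^\gamma.$$
Replacing $a_j$ by $1-a_j$ preserves overlap. It also preserves $\mathcal V(\Delta)$, because $\Delta$ is hierarchical. We may therefore take $b=\mathbf 1$.

We construct the signed measure $\nu=\omega e$. Write $\nu[g]=\sum_a\nu(a)g(a)$ and $\|\nu\|_e^2=\sum_a\nu(a)^2/e(a)$. The three claims become
$$\nu[g]=g(\mathbf 1)\ \text{ on }\mathcal V(\Delta),\qquad\|\nu\|_e^2\le r^\gamma,\qquad0\le\nu[a^S]\le1\ \text{ for all }S.$$
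We use induction on $m$. For $m=0$, the unit mass has these properties.

**Splitting on the last unit.** For $m\ge1$, define
$$\Delta_0=\{S\in\Delta:m\notin S\},\qquad\Delta_1=\{S\setminus\{m\}:m\in S\in\Delta\},$$
with sizes $r_0$ and $r_1$. Both families are closed under taking subsets, and $\Delta_1\subseteq\Delta_0$. Hence $r=r_0+r_1$ and $r_1\le r/2$.

For a function $g$, write $g^z=g(\cdot,z)$. If $g\in\mathcal V(\Delta)$, then $g^0,g^1\in\mathcal V(\Delta_0)$ and $g^1-g^0\in\mathcal V(\Delta_1)$.

Let $\pi=\mathbb P(A_m=1)$, and let $e_z$ be the law of the first $m-1$ treatments given $A_m=z$. Both laws have overlap $\eta$, and pointwise
$$\pi e_1\ge(1-\pi)e_0/\kappa.\tag{A.1}$$
Let $\nu_z$ be the measure given by the induction hypothesis for $(e_z,\Delta_0)$.

If $\Delta_1$ is empty, set $\nu(\cdot,1)=\pi\nu_1$ and $\nu(\cdot,0)=(1-\pi)\nu_0$. Then $\|\nu\|_e^2=\pi\|\nu_1\|_{e_1}^2+(1-\pi)\|\nu_0\|_{e_0}^2\le r^\gamma$. The other two properties are immediate.

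Otherwise, let $\nu'$ be the measure given by the induction hypothesis for $(e_0,\Delta_1)$. Put
$$x=\frac{r_1}{r}\in(0,\tfrac12],\qquad\lambda=(1-x)^\gamma,\qquad\tau=\frac{1-\lambda}{\kappa},\qquad t=\frac{1-\pi}{1+\tau},$$
and define
$$\nu(\cdot,1)=\pi\nu_1+t(\tau\nu_0+\nu'),\qquad\nu(\cdot,0)=t(\nu_0-\nu').$$

**Parts (a) and (c).** For any function $g$,
$$\nu[g]=\pi\nu_1[g^1]+t\tau\nu_0[g^1]+t\nu_0[g^0]+t\nu'[g^1-g^0].\tag{A.2}$$
Note that $\pi+t\tau+t=1$. If $g\in\mathcal V(\Delta)$, each measure in (A.2) evaluates its argument at $\mathbf 1$. The terms in $g^0(\mathbf 1)$ cancel, leaving $g^1(\mathbf 1)=g(\mathbf 1)$. This proves (a).

Now let $g=a^S$. If $m\notin S$, then $g^1=g^0$, and (A.2) is a convex combination of $\nu_1[a^S]$ and $\nu_0[a^S]$. If $m\in S$, then $g^0=0$, and (A.2) is a convex combination of the values of $\nu_1$, $\nu_0$ and $\nu'$ on $a^{S\setminus\{m\}}$. In both cases the result lies in $[0,1]$, proving (c).

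**Part (b).** We use $(y+z)^2\le y^2/\lambda+z^2/(1-\lambda)$, followed by (A.1) and the identity $\kappa/(1-\lambda)=1/\tau$. This gives
$$\sum\frac{\nu(\cdot,1)^2}{\pi e_1}\le\frac\pi\lambda\|\nu_1\|_{e_1}^2+\frac{t^2}{(1-\pi)\tau}\|\tau\nu_0+\nu'\|_{e_0}^2 .$$
The control arm contributes exactly $t^2\|\nu_0-\nu'\|_{e_0}^2/(1-\pi)$. When we add the two contributions, the cross terms cancel:
$$\frac1\tau\|\tau\nu_0+\nu'\|_{e_0}^2+\|\nu_0-\nu'\|_{e_0}^2=(1+\tau)\Big(\|\nu_0\|_{e_0}^2+\frac1\tau\|\nu'\|_{e_0}^2\Big).$$
By induction, $\|\nu_z\|_{e_z}^2\le r_0^\gamma=\lambda r^\gamma$ and $\|\nu'\|_{e_0}^2\le x^\gamma r^\gamma$. Therefore
$$\|\nu\|_e^2\le r^\gamma\left\{\pi+(1-\pi)\frac{\lambda+x^\gamma/\tau}{1+\tau}\right\}.$$
Since $\lambda=1-\kappa\tau$, the last fraction is at most one exactly when
$$x^\gamma\le(1+\kappa)\tau^2.\tag{A.3}$$

The function $1-(1-x)^\gamma$ is concave, so it lies above its chord on $[0,1/2]$. Thus
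$$\kappa\tau\ge2x(1-2^{-\gamma})=2x\,\kappa\,2^{-\gamma}.$$
Using $2x\le1$ and $\gamma\ge2$, we obtain
$$(1+\kappa)\tau^2\ge2^{-\gamma}(2x)^2\ge2^{-\gamma}(2x)^\gamma=x^\gamma .$$
This proves (A.3) and completes the induction.

Finally, (a), (b) and the Cauchy–Schwarz inequality give $g(b)^2\le r^\gamma\mathbb E_e[g^2]$ for every $b$. ∎

### A.2 Proof of Theorem 3.2

(a) Let $\psi_1,\dots,\psi_r$ be an orthonormal basis of $\mathcal V(\Delta)$ in $L^2(e)$. Then
$$K(e,\Delta)=\max_b\sum_k\psi_k(b)^2\ge\mathbb E_e\sum_k\psi_k(A)^2=r.$$
Under the uniform law, the basis $\{\prod_{j\in S}(2a_j-1):S\in\Delta\}$ gives equality.

(b) As before, take $b=\mathbf 1$. With $\pi_j=\mathbb P(A_j=1)$, use the known weight for independent assignment (Cortez-Rodriguez et al., 2023; Loomba and Eckles, 2026):
$$\omega(a)=\sum_{U\in\Delta}\prod_{j\in U}\frac{a_j-\pi_j}{\pi_j}.$$
Independence gives
$$\mathbb E[\omega(A)A^S]=\sum_{U\in\Delta,\,U\subseteq S}\ \prod_{j\in U}(1-\pi_j)\prod_{j\in S\setminus U}\pi_j=\mathbb P\big(\{j\in S:A_j=0\}\in\Delta\big).$$
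This lies in $[0,1]$, and it equals one when $S\in\Delta$.

Independence also gives $\mathbb E[\omega^2]\le\sum_{U\in\Delta}\kappa^{|U|}$. We bound this sum by $r^{\gamma_0}$ using induction and the split in Section A.1. The induction step is
$$r_0^{\gamma_0}+\kappa r_1^{\gamma_0}\le(r_0+r_1)^{\gamma_0}\qquad(r_0\ge r_1\ge0).$$
It holds because $(r_0+r_1)^{\gamma_0}-r_0^{\gamma_0}$ is nondecreasing in $r_0$ and equals $\kappa r_1^{\gamma_0}$ at $r_0=r_1$.

If $\Delta$ contains all subsets of $m$ units and the treatments are Bernoulli($\eta$), then $g=a_1\cdots a_m$ has $g(\mathbf 1)^2/\mathbb E[g^2]=\eta^{-m}=r^{\gamma_0}$.

(c) For $\eta\le1/4$, use the last example with $m=\lfloor\log_2r\rfloor$. The ratio is $2^{\gamma m}\ge\eta r^\gamma$.

For $1/4<\eta<1/2$ and $r\le2$, take $g=1$. For $r\ge3$, let $m$ be the largest even integer below $r$, so that $m\ge r/3$. The law (3.1) has overlap $\eta$. The function $g(a)=\sum_ja_j-m/2$ belongs to the additive structure, whose rank is $m+1\le r$. The central binomial coefficient is the largest, so $\mathbb P(g=k)\le\kappa^{-|k|}\mathbb P(g=0)$ for every integer $k$. Hence
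$$\mathbb E[g^2]\le u_\eta:=2\sum_{k\ge1}k^2\kappa^{-k}<\infty.\tag{A.4}$$
Since $g(\mathbf 1)=m/2$, the ratio is at least $r^2/(36u_\eta)$. ∎

### A.3 Proof of Theorem 3.3

We discard the directions $h$ for which all the functions $\Lambda_i^\top h$ vanish. This does not change the solutions of (2.1).

**Conditional second moments.** In a general network, divide the units into $R=\chi$ groups within which the sets $\mathcal N_i$ are disjoint. In a clustered study, use $R=M$ groups, each with at most one unit from any cluster. Order each group. Let $\mathcal F_i$ be generated by the vectors $A_{\mathcal N_j}$ for the units $j$ that precede $i$ in its group.

The conditional law of $A_{\mathcal N_i}$ given $\mathcal F_i$ has overlap $\eta$. Theorem 3.1 therefore gives
$$\mathbb E\big[(\Lambda_i(A)^\top h)^2\mid\mathcal F_i\big]\ge r^{-\gamma}\|\Lambda_i^\top h\|_\infty^2\quad\text{for all }h.\tag{A.5}$$

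Define
$$F_i=\sum_a|f_i(a)|\Lambda_i(a)\Lambda_i(a)^\top,\qquad U_i=2^{-N}\sum_a\Lambda_i(a)\Lambda_i(a)^\top.$$
Both $h^\top F_ih$ and $h^\top U_ih$ are at most $\|\Lambda_i^\top h\|_\infty^2$. By Theorem 3.2(a), we also have $h^\top U_ih\ge\|\Lambda_i^\top h\|_\infty^2/r$.

In a clustered study, set $G_i=\mathbb E[\Lambda_i(A)\Lambda_i(A)^\top]$, and note that $A_{\mathcal N_i}$ is independent of $\mathcal F_i$. In a general network, set $G_i=(F_i+U_i)/(2r^\gamma)$. Let $G=\sum_iG_i$ and $L=\rho/R$. In both cases, (A.5) and the definition of $\ell$ show that the nonrandom matrix $G$ is positive definite and that
$$\mathbb E[\Lambda_i(A)\Lambda_i(A)^\top\mid\mathcal F_i]\succeq G_i,\qquad\sum_iF_i\preceq2r^\gamma G,\qquad\Lambda_i(a)^\top G^{-1}\Lambda_i(a)\le L.\tag{A.6}$$

**The sample Gram matrix.** Let $\hat G=\sum_i\Lambda_i(A)\Lambda_i(A)^\top$. We combine the matrix Chernoff method with the coloring argument of Janson (2004). We use the following result of Tropp (2012, Corollary 3.3): for a fixed symmetric matrix $H$ and a random symmetric matrix $Z$,
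$$\mathbb E\,\mathrm{tr}\exp(H+Z)\le\mathrm{tr}\exp(H+\log\mathbb E\exp Z).\tag{A.7}$$

Put
$$X_i=L^{-1}G^{-1/2}\Lambda_i(A)\Lambda_i(A)^\top G^{-1/2},\qquad D_i=L^{-1}G^{-1/2}G_iG^{-1/2},\qquad \theta=\log2.$$
By (A.6), $0\preceq X_i\preceq I$ and $0\preceq D_i\preceq\mathbb E[X_i\mid\mathcal F_i]\preceq I$. We have $\exp(-\theta y)\le1-y/2$ on $[0,1]$, and the logarithm is operator monotone. Hence
$$\log\mathbb E[\exp(-\theta X_i)\mid\mathcal F_i]\preceq\log(I-D_i/2)\preceq-D_i/2 .$$

For a group $c$, let $Z_c=\sum_{i\in c}(D_i/2-\theta X_i)$. Applying (A.7) conditionally, from the last unit of the group to the first, gives $\mathbb E\,\mathrm{tr}\exp Z_c\le p$. The function $\mathrm{tr}\exp$ is convex, so $\mathbb E\,\mathrm{tr}\exp(R^{-1}\sum_cZ_c)\le p$. Moreover,
$$\frac1R\sum_cZ_c=\frac1\rho\Big(\frac I2-\theta\,G^{-1/2}\hat GG^{-1/2}\Big).$$
If $\hat G\succeq G/2$ fails, this matrix has an eigenvalue larger than $(1-\log2)/(2\rho)>1/(7\rho)$. By Markov's inequality, the event $E=\{\hat G\succeq G/2\}$ has probability at least $1-p\exp\{-1/(7\rho)\}$.

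**The weights.** On $E$, equation (2.1) is feasible and $\hat w_i=\Lambda_i(A)^\top\hat G^{-1}v$. For any $h$, the Cauchy–Schwarz inequality and (A.6) give
$$(h^\top v)^2\le N\sum_ih^\top F_ih\le4Nr^\gamma\,h^\top\hat Gh .$$
Thus $\|\hat w\|^2=v^\top\hat G^{-1}v\le4Nr^\gamma$, and the theorem follows from (2.2).

For later use, let $P$ be the hat matrix, with entries $P_{ij}=\Lambda_i(A)^\top\hat G^{-1}\Lambda_j(A)$. On $E$, we also have
$$P_{ii}\le2L\le2\rho,\qquad\hat w_i^2\le P_{ii}\|\hat w\|^2\le2\rho\|\hat w\|^2.\tag{A.8}$$
∎

### A.4 Proof of Theorem 3.4

Take $(e,\Delta',g)$ from Theorem 3.2(c), and extend $e$ to $M$ units by adding independent fair coins. Draw the cluster treatment vectors $A_c$ independently from this law. Give every unit of cluster $c$ the features $(a_c^S)_{S\in\Delta'}$. Then $p\le r$ and $\ell=1/N$.

Scale $g$ so that $N\mathbb E[g^2]=\sigma^2$. Compare the model in which all means are zero with the model in which the means in cluster $c$ equal $g(A_c)$. The two estimands differ by
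$$d=|g(\mathbf 1)|\ge\sigma\sqrt{c_\eta r^\gamma/N}.$$
The Kullback–Leibler divergence is $N\mathbb E[g^2]/(2\sigma^2)=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. No estimate is strictly within $d/2$ of both estimands. The two probabilities of an error of at least $d/2$ therefore sum to at least $1/2$, which proves the first claim.

For the second claim, the features include $a_1\cdots a_m$, where $r=2^m$. This feature has a nonzero target, so balance requires it to be nonzero in some cluster. That event has probability at most $n\eta^m=nr^{-\gamma}$. ∎

### A.5 Proof of Theorem 4.1

The condition $\rho\log(2p)\to0$ implies $\rho\to0$ and $\mathbb P(E)\to1$. We condition on any value of $A$ in $E$. All the bounds below are uniform in this value.

Let $W=\sum_i\hat w_i^2\,\mathrm{Var}(\epsilon_i\mid A)$. Since $v\ne0$, we have $\hat w\ne0$, and $W$ is of the same order as $\|\hat w\|^2$. By (A.8),
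$$W^{-2}\sum_i\hat w_i^4\,\mathbb E[\epsilon_i^4\mid A]=O(\rho).$$
Lyapunov's theorem then gives $W^{-1/2}\sum_i\hat w_i\epsilon_i\xrightarrow{d}\mathcal N(0,1)$. The same bound and Chebyshev's inequality give $W^{-1}\sum_i\hat w_i^2\epsilon_i^2\to1$ in probability.

The residuals are $\hat\epsilon=\epsilon-P\epsilon$. Since $\sum_jP_{ij}^2=P_{ii}\le2\rho$,
$$\mathbb E\Big[\sum_i\hat w_i^2(P\epsilon)_i^2\,\Big|\,A\Big]=O(\rho W).$$
The triangle inequality now gives $N^2\hat V/W\to1$ in probability. Balance implies $N\{T(\hat w)-\mu_f\}=\sum_i\hat w_i\epsilon_i$, so the first claim follows from Slutsky's theorem. The second follows from $\|\hat w\|^2\le4Nr^\gamma$. ∎

### A.6 Proof of Corollary 4.1

Let $k^*$ be a correct candidate. Every stacked pair $(k^*,l)$ is then correct. By Section A.3, outside an event of probability at most $Q\bar p\exp\{-1/(7\bar\rho)\}$, all of these pairs have feasible weights of squared norm at most $4N(2r)^\gamma$.

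Given such a value of $A$, the sub-Gaussian tail bound and a union bound give $\max_l|T_{k^*l}-\mu_f|\le t$ with probability at least $1-\alpha$. On this event, the range for $k^*$ is at most $2t$, and hence so is the range for $\hat k$. Therefore $|\tilde T-T_{\hat kk^*}|\le t$. Since $T_{\hat kk^*}=T_{k^*\hat k}$ is within $t$ of $\mu_f$, the result follows. ∎

### A.7 Proof of Theorem 5.1

**(a) Upper bound.** Write $\Phi(w)=B(w)^2+\sigma^2\|w\|^2/N^2$. The conditional mean squared error of $T(\tilde w)$ is at most $\Phi(\tilde w)$, and $\Phi(\tilde w)\le\Phi(w^\circ)$ for any weights $w^\circ$. It suffices to construct comparison weights, which may depend on $e$.

Let $J=\lfloor n_*^{1/(2s+\gamma)}\rfloor$, adding zero features if $p<J$. Use the $\chi$ groups and the $\sigma$-fields $\mathcal F_i$ of Section A.3. Apply Theorem 3.1 to the conditional law of $A_{\mathcal N_i}$ given $\mathcal F_i$, the family $\Delta_{iJ}$ and the target $b_{\mathcal N_i}$. Call the resulting function $\omega_{i,b}$, and set
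$$w_i^\circ=\sum_bf_i(b)\,\omega_{i,b}(A_{\mathcal N_i}).$$
Minkowski's inequality gives $\mathbb E[(w_i^\circ)^2]\le J^\gamma$.

Define
$$m_{ik}=\mathbb E[w_i^\circ\phi_{ik}(A)\mid\mathcal F_i],\qquad t_{ik}=\sum_bf_i(b)\phi_{ik}(b),\qquad\xi_{ik}=w_i^\circ\phi_{ik}(A)-m_{ik}.$$
Theorem 3.1(a) gives $m_{ik}=t_{ik}$ for $k\le J$. Theorem 3.1(c) and Assumption 5.1(b) give, for every $k$,
$$|m_{ik}|\le1,\qquad|t_{ik}|\le1,\qquad|\xi_{ik}|\le|w_i^\circ|+1.$$

Let $q=\max\{2,2/s\}$, and let $\xi_i^{(l)}$ collect the $\xi_{ik}$ with $2^l\le k<2^{l+1}$. For $h\in\mathcal H_s$, the coefficients in this block have $\ell_1$ norm at most $2^{-ls}$. Consequently,
$$B(w^\circ)\le2(J+1)^{-s}+\frac1N\sum_{l\ge0}2^{-ls}\Big\|\sum_i\xi_i^{(l)}\Big\|_q.\tag{A.9}$$

Within a group, the vectors $\xi_i^{(l)}$ are martingale differences, and $\mathbb E\|\xi_i^{(l)}\|_q^2\le4\cdot2^{2l/q}J^\gamma$. For $q\ge2$, martingale differences $\zeta_i$ in $\ell_q$ satisfy
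$$\mathbb E\Big\|\sum_i\zeta_i\Big\|_q^2\le(q-1)\sum_i\mathbb E\|\zeta_i\|_q^2$$
(Pinelis, 1994). The square roots of the group sizes sum to at most $\sqrt{\chi N}$. Applying Minkowski's inequality across groups and blocks in (A.9), and using $1/q\le s/2$, we obtain
$$\{\mathbb E B(w^\circ)^2\}^{1/2}\le2(J+1)^{-s}+\frac{2\sqrt q}{1-2^{-s/2}}\sqrt{\frac{\chi J^\gamma}{N}}.$$
We also have $\mathbb E\|w^\circ\|^2\le NJ^\gamma$. It follows that
$$\mathbb E\Phi(\tilde w)\le C_s'\big\{(J+1)^{-2s}+J^\gamma/n_*\big\}\le2C_s'\,n_*^{-2s/(2s+\gamma)}.$$

Coverage of the interval follows from Chebyshev's inequality given $A$. Its length is at most $2(1+\alpha^{-1/2})\Phi(\tilde w)^{1/2}$, so the bound on expected length follows from Jensen's inequality.

**(b) Lower bound.** Take $n$ independent clusters of size $M$. Every unit in cluster $c$ has the outcome $g(A_c)+Z_c$, where the $Z_c$ are independent standard normal variables. Then $\chi=M$ and Assumption 2.1 holds with $\sigma^2=M$, so $n_*=n/2$. We use monomial features, which satisfy Assumption 5.1(b) for the all-treated mean.

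If $\mathbb E[g^2]\le1/n$, the Kullback–Leibler divergence from the zero model is at most $1/2$. The argument of Section A.4 then gives a worst-case mean squared error of at least $g(\mathbf 1)^2/16$. It remains to choose $g$.

For $\eta\le1/4$, let $M\ge1$ be the least integer with $2^{M(2s+\gamma)}\ge n$, and use Bernoulli($\eta$) treatments. For $k\le2^M$, let the $k$th feature be $a^S$, where $S$ is the set of positions of the ones in the binary expansion of $k-1$. Every initial segment of this list is hierarchical. Take
$$g=2^{-Ms}a_1\cdots a_M.$$
Its coefficient vector lies in $\mathcal H_s$, and $\mathbb E[g^2]=2^{-M(2s+\gamma)}\le1/n$. Moreover, $g(\mathbf 1)\ge2^{-s}n^{-s/(2s+\gamma)}$.

For $1/4<\eta<1/2$, we have $\gamma=2$. Let $M$ be the least even integer with $M\ge n^{1/(2s+2)}$. Use the law (3.1) on $M$ units and the features $1,a_1,\dots,a_M$. Take
$$g=cM^{-s-1}\Big(\sum_ja_j-\frac M2\Big),\qquad c=\min\Big\{\tfrac23\,2^{-s},\ u_\eta^{-1/2}\Big\}.$$
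The absolute coefficients sum to $\tfrac32cM^{-s}\le(M+1)^{-s}$, so the coefficient vector lies in $\mathcal H_s$. By (A.4), $\mathbb E[g^2]\le M^{-2s-2}\le1/n$. Finally, $M\le3n^{1/(2s+2)}$ gives
$$g(\mathbf 1)=\tfrac c2M^{-s}\ge\tfrac c2\,3^{-s}n^{-s/(2s+2)}.$$
In both cases, $g(\mathbf 1)^2$ is at least a positive constant times $n^{-2s/(2s+\gamma)}$. ∎
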